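# Short Proofs for Normalizing and Learning Causal Trees with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli, Barrie, and Russell proved that a Boolean causal tree can be put in *control normal form* without changing the distribution of its target. We prove this theorem by observing that the trees before and after each normalization step are two marginals of one network. The proof needs no auxiliary lemmas and also covers constant probability tables. We then give a short proof of the learning guarantee that motivated the normal form. Random examples serve only to find leaves that affect the target. One bottom-up pass of experiments then builds a tree that agrees exactly with the true one when the other leaves are set to zero.

## Introduction

Latent variables make a causal model hard to learn even when its graph is known, since they can be neither observed nor set. For deterministic trees, Tadepalli and Russell (1998) overcame this with random examples and membership queries. Tadepalli, Barrie, and Russell (2019), henceforth TBR, extended the approach to probabilistic trees. Their one formal theorem says that a procedure called Normalize, which makes every latent node controllable from the leaves, preserves the target's distribution. They build a learning algorithm, ControlExp, on this theorem and state its bounds without proof. Tadepalli and Russell (2021) later gave a PAC algorithm that also recovers the structure. We do not treat that larger problem, and our comparisons are with the 2019 paper.

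Reparameterizing a hidden variable is an old technique. Holographic transformations insert a matrix and its inverse on an edge and regroup the factors (Valiant 2008; Al-Bashabsheh and Mao 2011). Closest to our proof is Example 2 of Settimi and Smith (1998). For a three-variable chain with a hidden middle variable, they insert a second hidden variable, solve for its table by inverting a transition matrix, and note that the extreme choice produces a 0 and a 1. The idea of splitting a node is theirs. We observe that it proves TBR's theorem directly, and that the transition matrix need not be invertible.

Our learner also uses known ideas. What we call witnesses are the justifying assignments used to learn read-once formulas (Angluin, Hellerstein, and Karpinski 1993; Bshouty et al. 1994; Bshouty, Hancock, and Hellerstein 1995). Finding them by bisection (Blum, Hellerstein, and Littlestone 1995) and testing hypotheses on fresh examples (Angluin 1988) are standard. Reading a latent node through a context, and filling its table using control inputs, come from TBR.

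Our simplification of the learner is to work from the leaves upward. The experiments that fill a node's table then also supply its control inputs, and correctness follows from one induction. All proofs below are self-contained.

## Problem Setup

A *causal tree* has $n\ge2$ Boolean nodes, with edges directed toward the root $r$, called the target. Every node other than $r$ has exactly one child, and every non-leaf node has at most $k$ parents. Nodes that are neither leaves nor the root are *internal*, and these are latent.

Each non-leaf node $v$ has a conditional probability table (CPT)
$$t_v(b)=P(v=1\mid Pa(v)=b).$$
An input $x$ sets the leaves, and the other nodes are sampled from their CPTs with independent coins. We write $p_v(x)=P(v=1\mid x)$, which depends only on the leaves under $v$. We also write $f(x)=p_r(x)=P(target\mid x)$.

The learner knows the graph but not the CPTs. As in TBR, a random example is a pair $(x,f(x))$ with $x$ drawn from an unknown distribution $D$, and an experiment $\mathrm{EXP}(x)$ returns $f(x)$ for a chosen $x$. A model $h$ is *$\epsilon$–$\gamma$-approximate* if
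$$\Pr_{x\sim D}\big[\,|h(x)-f(x)|>\gamma\,\big]\le\epsilon.$$
Running times charge one step for an arithmetic operation and one for setting up and performing an experiment.

## Control Normal Form of Causal Trees

Let $A(q,S,T)=(1-q)S+qT$ denote a weighted average.

**Definition 1** *A causal tree is in control normal form (CNF) if the CPT of each internal node contains both a 0 and a 1.*

**Definition 2** *Let $w$ be a table with least entry $lo$ and greatest entry $hi$. Its rescaling is $\bar w(b)=\frac{w(b)-lo}{hi-lo}$. If $lo=hi$, we instead let $\bar w(b)$ be the first bit of $b$.*

In both cases $\bar w$ has entries in $[0,1]$, contains a 0 and a 1, and satisfies
$$w(b)=A(\bar w(b),lo,hi).\tag{1}$$

Table 1 gives TBR's procedure. The only addition is the case $lo=hi$, which they leave undefined.

> Visit each internal node $u$ after its internal parents. Let $v$ be the child of $u$, and let $lo$ and $hi$ be the extreme entries of the current $t_u$.
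>
> 1. Replace $t_u$ by $\bar t_u$.
> 2. For each assignment $y$ to the other parents of $v$, let $S=t_v(0,y)$ and $T=t_v(1,y)$, where the first argument is the value of $u$. Replace these two entries by $A(lo,S,T)$ and $A(hi,S,T)$, respectively.

Table 1: The Normalize procedure.

**Theorem 1 (TBR)** *Normalize turns any causal tree $P$ into a causal tree $P^*$ in CNF such that $P^*(target\mid x)=P(target\mid x)$ for every input $x$.*

**Proof:** Consider the step at $u$, and split $u$ into two nodes in series:
$$Pa(u)\longrightarrow u'\longrightarrow u\longrightarrow v.$$
Give $u'$ the CPT $\bar t_u$. Let $u$ equal 1 with probability $lo$ when $u'=0$, and with probability $hi$ when $u'=1$. Keep all other CPTs. Each of $u'$ and $u$ has a single child, so summing out either one changes only that child's CPT.

- Summing out $u'$ gives $u$ the entries $A(\bar t_u(b),lo,hi)=t_u(b)$. This is the tree before the step.
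- Summing out $u$ gives $v$ the entries $A(lo,S,T)$ for $u'=0$ and $A(hi,S,T)$ for $u'=1$. This is the tree after the step, with $u'$ in place of $u$.

The two trees are marginals of one network, so every step preserves $P(target\mid x)$. After its step, the CPT of $u$ contains a 0 and a 1 and is never changed again. □

For example, let $t_u=(0.2,\,0.5,\,0.5,\,0.8)$. Then $u'$ has the CPT $(0,\,0.5,\,0.5,\,1)$, and $u$ is a copy of $u'$ that is flipped with probability $0.2$. The old tree counts this noise as part of $u$, and the new tree counts it as part of $v$.

## The Learning Algorithm

We now turn to the learning guarantee. For a set $R$ of leaves, let $x^R$ be the input $x$ with all leaves outside $R$ set to 0. The algorithm finds an $R$ for which $f(x^R)$ usually equals $f(x)$, and it learns the function $x\mapsto f(x^R)$ exactly.

### Observing a latent node

Let $v$ have parents $u_1,\dots,u_j$. For $q\in\mathbb R^j$ and $b\in\{0,1\}^j$, put
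$$\pi_q(b)=\prod_{i:\,b_i=1}q_i\prod_{i:\,b_i=0}(1-q_i),\qquad F_v(q)=\sum_b\pi_q(b)\,t_v(b).$$
The weights $\pi_q(b)$ sum to 1, and $F_v$ is affine in each argument separately. The parents have disjoint subtrees, so they are independent given the input. Hence
$$p_v(x)=F_v\big(p_{u_1}(x),\dots,p_{u_j}(x)\big).\tag{2}$$

**Definition 3** *A context for $v$ is an assignment to the leaves not under $v$. A witness for a leaf $\ell$ is a pair of inputs that differ only at $\ell$ and have different values of $f$.*

One witness makes every node on the path from its leaf to the root observable.

**Lemma 1** *Take a witness for a leaf under $v$, and let $c$ be the context for $v$ that its two inputs share. There are constants $\alpha$ and $\beta\ne0$ such that $f(y,c)=\alpha+\beta\,p_v(y)$ for every assignment $y$ to the leaves under $v$.*

**Proof:** Follow the path from $v$ to the root. At each node after $v$, the probabilities of the parents off the path are fixed by $c$. By (2), that node's probability is an affine function of the previous node's. Composing these functions gives the formula. The witness shows that $f(\cdot,c)$ is not constant, so $\beta\neq0$. □

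### Filling in the CPTs

Suppose we have a witness for every leaf in $R$. The procedure in Table 2 builds CPTs $s_v$. It also gives each non-root node $v$ two *control inputs* $z_v$ and $d_v$, which are assignments to the leaves under $v$.

> For each leaf $\ell$, set $z_\ell=0$. Set $d_\ell=1$ if $\ell\in R$, and $d_\ell=0$ otherwise. Then visit each non-leaf node $v$ after its parents $u_1,\dots,u_j$.
>
> 1. Take a context $c$ for $v$ from the witness of any leaf of $R$ under $v$. If there is no such leaf, take the all-zero context. At the root, $c$ is empty.
> 2. For each $b\in\{0,1\}^j$, form $y_b$ by placing $z_{u_i}$ under $u_i$ when $b_i=0$, and $d_{u_i}$ when $b_i=1$. Set $w(b)=\mathrm{EXP}(y_b,c)$.
> 3. If $v$ is the root, set $s_v=w$. Otherwise set $s_v=\bar w$, let $z_v$ be a $y_b$ with least $w(b)$, and let $d_v$ be a $y_b$ with greatest $w(b)$.

Table 2: The FillTables procedure.

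**Lemma 2** *FillTables returns a causal tree in CNF whose target probability is $f(x^R)$ for every input $x$.*

**Proof:** The root's table consists of probabilities and the other tables are rescalings, so the output is a causal tree in CNF.

We first check that, for every internal node $v$ and every $b$,
$$p_v(y_b)=A\big(s_v(b),\,p_v(z_v),\,p_v(d_v)\big).\tag{3}$$
If no leaf of $R$ is under $v$, then $y_b$, $z_v$ and $d_v$ are all zero, and (3) is trivial. Otherwise, (1) says that
$$f(y_b,c)=A\big(s_v(b),f(z_v,c),f(d_v,c)\big).$$
Substituting Lemma 1, subtracting $\alpha$ and dividing by $\beta$ gives (3).

Now fix $x$, and let $h_v$ be the probability that $v=1$ in the learned tree. Thus $h_\ell=x_\ell$ at a leaf, and elsewhere
$$h_v=\sum_b\pi_q(b)\,s_v(b),\qquad q=(h_{u_1},\dots,h_{u_j}).\tag{4}$$
We show by induction that every non-root node satisfies
$$p_v(x^R)=A\big(h_v,\,p_v(z_v),\,p_v(d_v)\big).\tag{5}$$
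At a leaf, this holds by the choice of $z_\ell$ and $d_\ell$. Suppose it holds for the parents of a node $v$. Substitute it into (2) and expand $F_v$ one argument at a time:
$$p_v(x^R)=\sum_b\pi_q(b)\,F_v\big(p_{u_1}(y_b),\dots,p_{u_j}(y_b)\big)=\sum_b\pi_q(b)\,p_v(y_b).$$
If $v$ is internal, (3) and (4) turn this into (5). If $v$ is the root, then $p_v(y_b)=s_v(b)$, and the same equation reads $f(x^R)=h_r$. □

### Finding the witnesses

Let $0<\epsilon,\delta<1$ and $\tau=\lceil\epsilon^{-1}\ln(n/\delta)\rceil$. Start with $R=\emptyset$ and repeat the following round.

1. Draw $\tau$ fresh examples. If $f(x)=\mathrm{EXP}(x^R)$ for all of them, stop.
2. Otherwise take an $x$ with $f(x)\ne f(x^R)$. Consider the sequence from $x$ to $x^R$ that clears the 1s outside $R$ one at a time.
3. Bisect this sequence, always keeping a half whose ends have different values of $f$. After at most $\lceil\log_2n\rceil$ experiments, two adjacent inputs remain. They are a witness for a leaf outside $R$. Add that leaf to $R$.

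**Lemma 3** *The search stops within $n$ rounds. With probability at least $1-\delta$, its final set satisfies $\Pr_{x\sim D}[f(x)\ne f(x^R)]\le\epsilon$.*

**Proof:** Every round but the last adds a leaf, and there are fewer than $n$ leaves. Given that a round begins with a set violating the inequality, it stops with probability at most $(1-\epsilon)^\tau\le\delta/n$. A union bound over the rounds completes the proof. □

### Putting the pieces together

**Theorem 2** *For every causal tree and every distribution $D$, the search followed by FillTables returns a tree in CNF on the given graph. With probability at least $1-\delta$, its target probability $h$ satisfies*
$$\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon,$$
*so it is $\epsilon$–$\gamma$-approximate for every $\gamma\ge0$. The algorithm uses at most*
$$m=n\left\lceil\tfrac1\epsilon\ln\tfrac n\delta\right\rceil$$
*random examples, $O(m)$ experiments for the search, and at most $n2^k$ experiments for the CPTs. It runs in time $O(nm+n2^k)$.*

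**Proof:** Correctness and the sample bound follow from Lemmas 2 and 3. The search makes at most $m+n\lceil\log_2n\rceil=O(m)$ experiments, and spends $O(n)$ time per example and per bisection. FillTables makes at most $2^k$ experiments and spends $O(n+2^k)$ time per node. Since $n\le m$, the time bound follows. □

The number of experiments can be made independent of $\epsilon$ and $\delta$, at some cost in time.

**Corollary 1** *The same guarantee is attainable with $m$ examples, $O(n2^k+n\log n)$ experiments in total, and time $O(mn2^k)$.*

**Proof:** We compute $f(x^R)$ during the search instead of asking for it. Call a node *live* if its subtree contains a leaf of $R$. Maintain the following temporary control inputs and tables, with $y_b$ formed as in Table 2.

- Leaves have the control inputs of Table 2, and the root has $s_r(b)=f(y_b)$.
- An internal node that is not live has $z_v=d_v=0$ and $s_v\equiv0$.
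- When an internal node first becomes live, write the new witness as $(z_v,c_v),(d_v,c_v)$, and keep these assignments for the rest of the search. Its table is given by TBR's formula
$$s_v(b)=\frac{f(y_b,c_v)-f(z_v,c_v)}{f(d_v,c_v)-f(z_v,c_v)}.$$

Equation (3) holds at live internal nodes by Lemma 1, and trivially at the others. The entries may leave $[0,1]$, but the induction in Lemma 2 is purely algebraic. So recursion (4) still gives $h_r=f(x^R)$. Eliminating one argument at a time evaluates it in $O(n2^k)$ steps.

A table needs updating only when one of the node's parents becomes live, which happens fewer than $n$ times in the whole tree. With $i$ live parents there are at most $2^i$ distinct $y_b$. Each node therefore costs at most $1+2+\dots+2^k<2^{k+1}$ experiments over the whole search. Adding the bisections and one final run of FillTables gives the bounds. □

## Discussion of Results

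TBR prove Theorem 1 in three stages: an identity for nested weighted averages, a seven-step calculation of a local conditional probability, and a decomposition of the target probability. The proof above replaces all three by taking two marginals. Its only algebra is (1), which restates the definition of rescaling. Unlike a proof by inserting a matrix and its inverse, it applies unchanged when $lo=hi$ and needs no separate check that the child's new entries are probabilities.

For learning, TBR state bounds of $m=O(\frac{kn}{\epsilon}\log\frac n\delta)$ examples and $O(nm+n2^k)$ time. Theorem 2 meets both and removes the factor $k$. It uses no distinguishability threshold, no pseudo-dimension bound, and no search for control inputs.

TBR also state a bound of $O(n2^k)$ experiments. We read this as counting the experiments that fill the CPTs, because their search for context and control inputs evaluates $f$ on up to order $nm$ further inputs spliced from the sample. On that reading, Theorem 2 matches the bound and reduces the search to $O(m)$ experiments. We do not prove $O(n2^k)$ for all experiments together. Corollary 1 comes within an additive $O(n\log n)$ of it.

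## Conclusions

Normalization moves noise from a latent node into its only child, and giving that noise a node of its own shows that the target is unaffected. A learner can carry out the same rescaling from outside, because one witness reveals a node's probability up to an invertible affine map. Like TBR, we assume that experiments return exact probabilities. The case where they are estimated from repeated trials needs a separate error analysis.
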